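# A Complexity Dichotomy for Exact Partition Functions of Exponential Random Graph Models with Subgraph Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation methods for Exponential Random Graph Models (ERGMs) start from the premise that the partition function cannot be computed precisely. We examine this premise for every model whose features are a fixed finite list of (not necessarily induced) subgraph densities. If the edge is the only feature, there is a closed form. For every other list, computing $K$ bits of the log partition function on $n$ nodes, with $n$ and $K$ in unary, is $\#\mathrm P_1$-hard, and counting the graphs with a given feature vector is $\#\mathrm P_1$-complete. This includes the 2-star model, which depends only on node degrees. Hardness persists on every nonempty open set of parameters. It also holds at each fixed rational parameter whose non-edge coefficients share a sign and are not all zero. The main idea is that graph counts, read modulo a high power of a prime, reveal structure that degree statistics do not force.

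## 1 Introduction

ERGMs are a standard way to explain an observed network through counts of small patterns such as edges, stars and triangles [Frank and Strauss, 1986]. Their likelihood contains a sum over all graphs on $n$ nodes, called the partition function. In practice this sum is estimated by simulation or replaced by an asymptotic formula.

Pu, Choi, Hwang and Amir [Pu *et al.*, 2015] organize the sum around a *counting function*, which gives the number of graphs with each feature vector. They observe that there are only polynomially many feature vectors. Their Edge Count Search (ECS) approximation estimates the counting function one edge count at a time. An efficient way to compute this function exactly would remove the need for approximation altogether.

The same observation makes intractability difficult to prove. For fixed features, a table of polynomial size determines the partition function at all parameters, so the problem is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The hardness results of [Bannister *et al.*, 2014] write an input graph into the model, and do not apply when all nodes are treated alike. The appropriate class is $\#\mathrm P_1$, the counting problems with unary input [Valiant, 1979]. A hardness proof must then obtain an arbitrary computation from a few global counts.

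In this paper we classify all fixed lists of subgraph features. Unless every function in $\#\mathrm P_1$ is computable in polynomial time, the Erdős–Rényi model is the only one whose log partition function can be computed to $K$ bits in time polynomial in $n$ and $K$. In particular, for every fixed graph $L$ with at least two edges, counting the $n$-node graphs with a prescribed number of copies of $L$ is $\#\mathrm P_1$-complete. These results concern high precision. They do not rule out approximation within $1/\mathrm{poly}(n)$.

The central case is the 2-star model, whose statistics are the sum of the degrees and the sum of their squares. We use symmetry twice. Counting modulo a prime turns these two numbers into separate degree statistics for many node types. Counting modulo a high prime power then isolates the graphs with the most symmetry. In those graphs, groups of nodes can pass integers to one another, which is enough to simulate a Turing machine.

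Section 2 defines the problems, and Section 3 states the theorems and describes the reduction. Section 4 applies the results to standard models, Section 5 discusses related work, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

Graphs are simple and labeled. Fix a list $\mathcal L=(L_1,\dots,L_r)$ of pairwise non-isomorphic graphs, each with at least one edge. We assume that they have no isolated nodes, since these do not affect densities. Let $t(g,L)$ count the subgraphs of $g$, not necessarily induced, that are isomorphic to $L$. Following [Pu *et al.*, 2015], for graphs of order $n$ we write

$$\phi_i(g)=\frac{t(g,L_i)}{t(K_n,L_i)},\qquad \#(\mathbf h)=|\{g:\phi(g)=\mathbf h\}|,$$

$$Z(\theta)=\sum_{\mathbf h}\#(\mathbf h)\exp(\theta^T\mathbf h),\qquad \theta=\binom n2\xi. \tag{1}$$

Here $n$ is at least the order of every feature, and $\xi$ is the scale-free parameter. We write $u(g)$ for the number of edges, $Q(g)$ for the sum of squared degrees, $\Delta(g)$ for the number of triangles, and $P_3$ for the 2-star.

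**Example:** Since $t(g,P_3)=Q(g)/2-u(g)$, the counting function of the 2-star model $(K_2,P_3)$ tabulates graphs by the pair $(u,Q)$.

We study two problems. In the second, $\Xi\subset\mathbb R^r$ is a fixed bounded set.

- $\mathrm{COUNT}(\mathcal L)$: given $n$ in unary and $\mathbf h$, output $\#(\mathbf h)$.
- $\mathrm{PART}(\mathcal L,\Xi)$: given $n$ and $K$ in unary and a rational $\xi\in\Xi$, output $\ln Z(\theta)$ within $2^{-K}$.

A function $f$ is in $\#\mathrm P_1$ if $f(n)$ is the number of accepting computations of a nondeterministic polynomial-time machine on input $1^n$. All reductions below are deterministic polynomial-time Turing reductions. A problem is $\#\mathrm P_1$-hard if every such $f$ reduces to it. A polynomial-time algorithm for such a problem would put every unary NP language in P, and hence imply $\mathrm E=\mathrm{NE}$ [Book, 1974].

Subgraph counts are polynomially bounded, so an input to COUNT can be encoded as one unary integer. With this encoding, COUNT belongs to $\#\mathrm P_1$.

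## 3 Hardness of Log Partition Functions

Our first result classifies feature lists.

**Theorem 1.** *If $\mathcal L=(K_2)$, both problems are solvable in polynomial time. For every other nonempty list, $\mathrm{COUNT}(\mathcal L)$ is $\#\mathrm P_1$-complete, and $\mathrm{PART}(\mathcal L,\Xi)$ is $\#\mathrm P_1$-hard for every nonempty bounded open set $\Xi$.*

The second result fixes the parameter too, so that the input consists only of $n$ and $K$.

**Theorem 2.** *Let $\xi$ be a rational vector whose coefficients on the features other than $K_2$ are all nonnegative or all nonpositive, and are not all zero. Then $\mathrm{PART}(\mathcal L,\{\xi\})$ is $\#\mathrm P_1$-hard. The edge coefficient is unrestricted.*

Both follow from one chain of reductions:

$$\#\mathrm P_1\xrightarrow{\text{Lemma 1}}\mathrm{WORDS}\xrightarrow{\text{Lemma 2}}\mathrm{PROFILE}\xrightarrow{\text{Lemma 3}}\mathrm{TRIAD}\xrightarrow{\text{Lemma 4}}\mathrm{LEVEL}\xrightarrow{\text{Lemma 5}}\mathrm{PART}.$$

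### 3.1 Computation as a System of Permutations

Fix a finite alphabet $\Sigma$ and an integer $J\ge1$. An instance of $\mathrm{WORDS}(\Sigma,J)$ consists of $M\ge2$ in unary, multiplicities $(n_\sigma)_{\sigma\in\Sigma}$ summing to $M$, and integer shifts $a_k(\sigma)\in[-M,M]$ for $1\le k\le J$.

A word $\sigma_0\cdots\sigma_{M-1}$ is *admissible* if it has these letter multiplicities and each of the $J$ maps

$$y\mapsto y+a_k(\sigma_y) \tag{2}$$

permutes $\{0,\dots,M-1\}$. The task is to count admissible words. Shifts by $\pm1$ and $\pm\sqrt M$ can compare neighboring cells of a computation table, which gives the first step.

**Lemma 1.** *Every $f\in\#\mathrm P_1$ reduces to $\mathrm{WORDS}(\Sigma,J)$ for some $\Sigma$ and $J$.*

### 3.2 Graph Counting by Degree Profile

Fix a graph $\Gamma$ on a set of *types* $\{1,\dots,c\}$. A *$\Gamma$-graph* has prescribed disjoint node sets $V_1,\dots,V_c$, and may have edges between $V_i$ and $V_j$ only when $ij$ is an edge of $\Gamma$. Let $d_j(v)$ count the neighbors of $v$ in $V_j$. The *profile* of the graph consists of the numbers

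$$E_{ij}=\sum_{v\in V_i}d_j(v),\qquad Q_{i;jk}=\sum_{v\in V_i}d_j(v)d_k(v). \tag{3}$$

Given the sizes $|V_i|$ in unary and a profile, $\mathrm{PROFILE}(\Gamma)$ asks for the number of $\Gamma$-graphs with that profile.

**Lemma 2.** *For all $\Sigma$ and $J$ there is a bipartite $\Gamma$ such that $\mathrm{WORDS}(\Sigma,J)$ reduces to $\mathrm{PROFILE}(\Gamma)$.*

This is the main step. Through sums of squares, a profile can impose linear equations on the degrees of each single node. It contains no statistic that compares the degrees of two neighbors.

To obtain such comparisons, we divide two types into clusters of prime size $p$ and require all degrees between them to lie strictly between $0$ and $p$. The lowest power of $p$ in the count then comes from graphs that pair the clusters and join each pair by a regular bipartite graph. Paired clusters have the same degree, so they share an integer. A further sum of squares forces these integers to be distinct, as (2) requires.

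The simplest instance is Wilson's theorem. The number of perfect matchings between two sets of $M<p$ clusters satisfies $(pM)!\equiv M!\,(p-1)^Mp^M \pmod{p^{M+1}}$, and the factor $M!$ counts the pairings of clusters.

### 3.3 Removing the Types

For fixed integers $\alpha,\beta$, the problem $\mathrm{TRIAD}(\alpha,\beta)$ asks for the number of order-$n$ graphs with prescribed values of $u$ and $\alpha Q+\beta\Delta$. Again $n$ is unary.

**Lemma 3.** *If $\Gamma$ is triangle-free and $\alpha\ne0$, then $\mathrm{PROFILE}(\Gamma)$ reduces to $\mathrm{TRIAD}(\alpha,\beta)$.*

The proof replaces a node of type $i$ by $p^{4^i}$ nodes. Modulo $p$, only graphs that respect these clusters contribute, and the profile appears in the base-$p$ digits of the two statistics.

### 3.4 Arbitrary Features

Let $\mathrm{LEVEL}(\xi)$ ask for the number of order-$n$ graphs with a prescribed value of $\xi^T\phi$, with $n$ in unary. Near the complete graph, inclusion–exclusion expands a feature into statistics of the missing edges. These occur at different scales in $n$, and one of them is a triad statistic.

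**Lemma 4.** *For $\xi$ as in Theorem 2, there are integers $\alpha\ne0$ and $\beta$ such that $\mathrm{TRIAD}(\alpha,\beta)$ reduces to $\mathrm{LEVEL}(\xi)$.*

### 3.5 Recovering Counts from the Partition Function

A single sufficiently accurate value of $Z$ determines the size of every level set.

**Lemma 5.** *Fix $\mathcal L$ and a bounded set $\Xi$. Given $n$, a vector $\xi\in\Xi\cap d^{-1}\mathbb Z^r$, and $\ln Z(\theta)$ to $\mathrm{poly}(n,d)$ bits, one can compute the number of graphs on every level of $\xi^T\phi$ in time $\mathrm{poly}(n,d)$.*

*Proof of Theorem 2.* Combine Lemmas 1–5. □

*Proof of Theorem 1.* For $\mathcal L=(K_2)$, the counting function is a binomial coefficient and $\ln Z=\binom n2\ln(1+e^{\xi})$.

Otherwise, let $\xi$ be the unit vector of a feature other than $K_2$. By Lemmas 1–4, $\mathrm{LEVEL}(\xi)$ is $\#\mathrm P_1$-hard. Each of its values is a sum of polynomially many values of $\#(\mathbf h)$, so COUNT is hard as well.

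Now let $\Xi$ be open. List the $R=n^{O(1)}$ vectors $\mathbf h$ arising from integer counts between $0$ and $t(K_n,L_i)$. The parameters for which two of them have the same value of $\xi^T\mathbf h$ lie on fewer than $R^2$ hyperplanes. Inside a fixed rational cube in $\Xi$, take a regular grid with $T=R^2$ points per side. A hyperplane contains at most $T^{r-1}$ grid points, so exhaustive search finds a point on none of these hyperplanes. Its denominator is polynomially bounded, and Lemma 5 recovers the whole counting function. □

## 4 Consequences for Standard Models

### 4.1 The 2-star model

The 2-star model has a well-known solution in the limit of large networks [Park and Newman, 2004]. At finite $n$, Theorem 2 makes its partition function $\#\mathrm P_1$-hard at every rational parameter with a nonzero 2-star coefficient. Counting graphs with given $n$, $u$ and $Q$ is $\#\mathrm P_1$-complete, although the existence of a graph with prescribed unary star counts can be decided in polynomial time [Gervens *et al.*, 2026].

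### 4.2 Triangles and transitivity

Theorem 1 applies to the triad model $(K_2,P_3,K_3)$ of [Pu *et al.*, 2015] in every open parameter region, whatever the signs. For the edge–triangle model, or any model with an edge term and one other feature, Theorem 2 classifies all rational parameters: the problem is polynomial when the second coefficient vanishes and $\#\mathrm P_1$-hard otherwise.

The number of intransitive triples, meaning triples that span exactly two edges, is $(Q-6\Delta)/2-u$. Lemmas 1–3 therefore show that counting graphs by edges and intransitive triples is also $\#\mathrm P_1$-complete.

### 4.3 Approximation

When the non-edge coefficients are nonnegative, ECS estimates $\ln Z$ within $o(n^2)$, by [Chatterjee and Diaconis, 2013]. Theorem 2 applies at every rational point of this region other than the Erdős–Rényi points, however weak the interaction. A simple leading term is therefore compatible with hard later digits. The polynomials in our reductions have large degree, so the results give no practical bound for a particular small $n$.

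## 5 Related Work

Bannister, Devanny and Eppstein [Bannister *et al.*, 2014] prove $\#\mathrm P$-hardness and inapproximability for ERGMs whose specification encodes an input graph. Here the features are fixed and all nodes are interchangeable. The obstacle to NP-hardness in this setting is also noted by [Böker *et al.*, 2023] for reconstructing graphs from counts.

Valiant [Valiant, 1979] introduced $\#\mathrm P_1$. The closest earlier hardness results are those of [Beame *et al.*, 2015], who construct a three-variable sentence and a conjunctive query with $\#\mathrm P_1$-hard symmetric model counting. Their formulas are built to describe a machine. Our features are given in advance and may be as simple as one 2-star. Pak [Pak, 2018] surveys the complexity of enumeration problems of this kind. A recent preprint [arXiv:2612.34544] studies exact counting with prescribed margins or degrees. In the 2-star model only two sums over the degree sequence are prescribed, and we use no result of that preprint.

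Several of our ingredients are classical. Lemma 1 adapts computation tables and their encoding by tiles [Cook, 1971; van Emde Boas, 1997]. Group actions are a standard source of congruences modulo primes and prime powers [Sagan, 1985]. Fixed-point arguments appear in counting complexity in [Faben and Jerrum, 2015; Döring *et al.*, 2024]. Lemma 2 uses the fact that transitive tournaments maximize score variance [Kendall and Babington Smith, 1940]. Lemma 5 follows the lattice method of [Kannan *et al.*, 1988].

## 6 Conclusions

Among ERGMs with a fixed finite list of subgraph features, exact computation is polynomial for the edge-only model and $\#\mathrm P_1$-hard for all others. Under the assumption that $\#\mathrm P_1$ is intractable, this confirms the premise behind ECS for each such model.

We have not classified individual parameter vectors with mixed non-edge signs, although every open neighborhood of such a vector is hard. General induced features are also outside the theorems, as are features of unbounded order such as alternating $k$-stars.

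## A Appendix

Twice below we recover a nonnegative integer with polynomially many bits from its residues modulo primes above a polynomial threshold. By Chebyshev's estimates and the Chinese remainder theorem, polynomially many primes of polynomial size suffice.

### A.1 Proof of Lemma 1

*Proof.* The usual normalizations preserve the number of accepting computations. We may therefore assume that the machine for $f$ has one tape, never moves left of its starting cell, and repeats a single idle transition after accepting. Choose a polynomial $s=s(n)\ge n+3$ such that $s-2$ exceeds the running time.

Write a computation as an $(s-1)\times(s-1)$ array, with one configuration per row and time increasing upward. Surround it by a frame of symbols $*$. Each inner cell records its tape symbol and the parities of its coordinates. A scanned cell also records the transition about to be made and, above the first row, the transition just made. Only mutually consistent records are allowed as cell contents.

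A framed array describes an accepting computation on a unary input exactly when the following hold:

- The parities start at zero and alternate.
- The first row holds ones followed by blanks. Its first cell alone is scanned, in the start state.
- Each tape symbol passes upward unchanged, or as rewritten by the transition made there.
- Each transition about to be made below the last row is recorded as just made in the appropriate cell of the next row, and conversely.
- A scanned cell in the last row is in the accepting state.

These conditions can be checked in $2\times2$ windows. Let $\Sigma$ be the finite set of windows occurring in such arrays for any $s\ge3$. Then a framed array is valid exactly when all its windows lie in $\Sigma$.

The *color* of a side of a window is the ordered pair of symbols on it. Write $\bot=(*,*)$. Because of the parities, opposite sides of a window have different colors. Call a window an *input letter* if its south color is $\bot$ and its upper right cell holds a $1$. The number of input letters is the input length.

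Put $M=s^2$ and list the windows row by row. For every color $\gamma\ne\bot$, introduce two shift functions. The first is $+1$ on letters with east color $\gamma$ and $-1$ on letters with west color $\gamma$. The second is $+s$ on letters with north color $\gamma$ and $-s$ on letters with south color $\gamma$. Both vanish on all other letters.

A permutation of an interval with displacements in $\{0,\pm\delta\}$ is a product of disjoint transpositions $(y,y+\delta)$. Indeed, the least moved point must be exchanged with the point $\delta$ above it, and we can remove these two points and repeat. Hence the maps (2) are permutations exactly when

$$\mathrm{east}(\sigma_y)=\mathrm{west}(\sigma_{y+1}),\qquad \mathrm{north}(\sigma_y)=\mathrm{south}(\sigma_{y+s})$$

for all integers $y$, where colors at positions outside the word are read as $\bot$.

Now require exactly $s$ letters with south color $\bot$, exactly $s$ with west color $\bot$, and exactly $n$ input letters. The bottom row accounts for all letters of the first kind. The letter $\sigma_0$ has west color $\bot$. This property passes up the first column, because a window with south color $(*,a)$, where $a\ne*$, lies along the left frame. So the first column accounts for all letters of the second kind.

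Thus $\bot$ appears exactly on the boundary of the square. Every $*$ in a window lies on a side of color $\bot$, so the windows glue into a valid framed array for input $1^n$. Conversely, every such array gives a word of this form. Summing WORDS over the polynomially many multiplicity vectors that meet the three requirements gives $f(n)$. □

### A.2 Proof of Lemma 2

*Proof.* Let $N$ be the number of admissible words, set $a_0=0$, and let $p>M$ be prime. Since $N\le|\Sigma|^M$, it suffices to compute $N$ modulo $p$.

**The types.** The *large types* are $A$ and $B_k,C_k,D_k$ for $0\le k\le J$. Each has $pM$ nodes. For every $k$, the graph $\Gamma$ contains the 4-cycle $A,B_k,C_k,D_k$. We call $AB_k$, $B_kC_k$ and $C_kD_k$ the *links of index $k$*. The $b=3(J+1)$ links form a spanning tree on the large types.

All other types are leaves of $\Gamma$. For each $k$, attach a separate *counter* type with $M-1$ nodes to each of $A,B_k,C_k,D_k$. For a node $v$ in one of these four types, let $x_k(v)\in\{0,\dots,M-1\}$ be its degree into that counter. Finally, attach to $A$ a one-node type $Y_\sigma$ for each letter $\sigma$. The graph $\Gamma$ is bipartite and depends only on $\Sigma$ and $J$.

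Call a $\Gamma$-graph a *solution* if the following hold for all $k$ and $\sigma$:

1. Every node $v$ at either end of a link of index $k$ has $x_k(v)+1$ neighbors across that link.
2. Every $v\in A$ has $p\,x_k(v)$ neighbors in $D_k$. Every $v\in D_k$ has $p(M-1-x_k(v))$ neighbors in $A$.
3. Every $v\in A$ is adjacent to exactly one letter node $Y_{\sigma(v)}$, and $x_k(v)=x_0(v)+a_k(\sigma(v))$.
4. The node $Y_\sigma$ has degree $p\,n_\sigma$, and $\sum_{v\in A}(2x_k(v)-M+1)^2=p(M^3-M)/3$.

Conditions 1–3 say that certain affine functions of the degrees $d_j(v)$ vanish throughout a type. This is equivalent to the vanishing of their sums of squares. All four conditions therefore depend only on the profile. There are polynomially many profiles, so the oracle gives the number $S$ of solutions.

**Stabilizers.** Divide each large type into $M$ clusters, each identified with $\mathbb Z_p$. The group $G=\mathbb Z_p^{(b+1)M}$ rotates the clusters independently and acts on the solutions. Let $T$ be the stabilizer of a solution. It is a vector space over $\mathbb F_p$. For a cluster $X$, let $\chi_X:T\to\mathbb F_p$ be the corresponding coordinate.

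Suppose that an edge across a link joins $v\in X$ to a node of $X'$. Then

$$\chi_X(\tau)=0\ \Longrightarrow\ \chi_{X'}(\tau)=0\qquad(\tau\in T). \tag{4}$$

Otherwise the powers of $\tau$ would make $v$ adjacent to all $p$ nodes of $X'$, whereas its degree across the link is at most $M$.

Every node has a neighbor across each link at its type. By (4), an element of $T$ that vanishes on one large type vanishes on the linked types, and hence everywhere. So $T$ projects injectively to the $M$ coordinates of each large type, and $|T|\le p^M$. An orbit with a smaller stabilizer has size divisible by $p^{bM+1}$. Consequently

$$S\equiv S'\pmod{p^{bM+1}}, \tag{5}$$

where $S'$ counts the solutions with $|T|=p^M$.

For such a solution, the coordinates of each large type form a basis of the dual of $T$. By (4), clusters joined by an edge across a link have proportional coordinates. Following the tree of links, every $\chi_X$ is a nonzero multiple of the coordinate of a cluster of $A$. Distinct clusters of one type correspond to distinct clusters of $A$, by linear independence.

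Thus $T$ is specified by choosing, for each large type other than $A$, a bijection to the clusters of $A$ and $M$ nonzero multipliers. There are $(M!)^b(p-1)^{bM}$ subspaces of this form. Any solution fixed by one of them has it as its full stabilizer, because $|T|\le p^M$.

Let $T_0$ be the subspace that rotates the $i$th clusters of all large types by a common amount, independently for each $i$. Permuting clusters within types and multiplying node labels by units conjugates each of our subspaces to $T_0$. These operations preserve the set of solutions. If $S_0$ counts the solutions fixed by $T_0$, it follows that

$$S'=(M!)^b(p-1)^{bM}S_0. \tag{6}$$

**Solutions fixed by $T_0$.** Call the collection of $i$th clusters the $i$th *bundle*. Invariance under $T_0$ means three things:

- Nodes of one cluster have the same neighbors in the leaf types.
- Clusters of different bundles are joined completely or not at all.
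- Clusters of the same bundle are joined by the edges $(y,y+z)$ with $y\in\mathbb Z_p$ and $z$ in some subset of $\mathbb Z_p$. Such a block has the same degree on both sides.

Across a link all degrees are below $p$, so edges occur only within bundles. By condition 1, $x_k$ has a common value $x_k(i)$ on the four relevant clusters of bundle $i$.

Between $A$ and $D_k$, all degrees are multiples of $p$. Hence the blocks within a bundle are also complete or empty. These edges therefore describe a directed graph on the bundles, possibly with loops, in which $i$ has out-degree $x_k(i)$ and in-degree $M-1-x_k(i)$.

Fix $k$ and let $\nu_i=2x_k(i)-M+1$ be out-degree minus in-degree. Number the bundles so that $\nu_0\le\dots\le\nu_{M-1}$, and put $\rho_i=2i-M+1$. Then

$$\|\nu\|^2=\sum_{i\to j}(\nu_i-\nu_j)\le\sum_{i>j}(\nu_i-\nu_j)=\langle\nu,\rho\rangle. \tag{7}$$

Condition 4 says that $\|\nu\|^2=(M^3-M)/3=\|\rho\|^2$. So (7) gives $\|\nu-\rho\|^2\le0$, and $x_k$ is a bijection from the bundles to $\{0,\dots,M-1\}$. Equality in (7) forces the arcs between distinct bundles to be exactly those from larger to smaller $x_k$. These arcs exhaust the out-degrees, so there are no loops. Conversely, for any bijection $x_k$, this directed graph has the required degrees and sum of squares.

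By conditions 3 and 4, the values $x_k(i)$ and the letters of the bundles now amount to a bijection $x_0$ together with an admissible word. The remaining choices are free. For each $k$ and each value $x$, there are four counter neighborhoods of size $x$ and three link blocks of degree $x+1$. Therefore

$$S_0=N\cdot M!\left[\prod_{x=0}^{M-1}\binom{M-1}{x}^4\binom p{x+1}^3\right]^{J+1}. \tag{8}$$

Each $\binom p{x+1}$ is divisible by $p$ exactly once, and the other known factors in (6) and (8) are coprime to $p$. Thus $S'=\kappa N$ for a computable integer $\kappa$ that is divisible by $p$ exactly $bM$ times. Dividing (5) by $p^{bM}$ gives $N$ modulo $p$. □

### A.3 Proof of Lemma 3

*Proof.* Write $\Phi=\alpha Q+\beta\Delta$, $m_i=|V_i|$ and $m=c+\sum_i m_i$. We may assume that the target profile satisfies $E_{ij}=E_{ji}\in[0,m^2]$ and $Q_{i;jk}=Q_{i;kj}\in[0,m^3]$, and that it vanishes wherever $\Gamma$ requires. Otherwise the answer is zero.

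Implied constants depend only on $\Gamma,\alpha,\beta$. Let $p>Cm^3$ be prime, where $C$ is a sufficiently large constant. The answer is at most $2^{m^2}$, so it suffices to find it modulo $p$.

**The query.** Put $w_i=p^{4^i}$ for $1\le i\le2c$. Replace each node of $V_i$ by a cluster of $w_i$ nodes, and let $U_i$ be the union of these clusters. Add clusters $H_1,\dots,H_c$, called *hubs*, of sizes $W_k=w_{c+k}$. The total number $n$ of nodes is polynomial in $m$ and $p$.

Define $N_k=m_kw_k$ and $\nu_k=\sum_jE_{kj}w_kw_j$, and set

$$u_0=\sum_{i<j}E_{ij}w_iw_j,\qquad z_0=\alpha\sum_{i,j,k}Q_{i;jk}w_iw_jw_k,$$

$$u_k=u_{k-1}+W_kN_k,\qquad z_k=z_{k-1}+\alpha\left(W_k^2N_k+W_kN_k^2+2W_k\nu_k\right).$$

We ask for the number of order-$n$ graphs with $u=u_c$ and $\Phi=z_c$.

Every $\Gamma$-graph with the target profile gives one such graph, its *blow-up*: replace each edge by a complete bipartite graph between clusters, and join $H_k$ completely to $U_k$. The blow-up is triangle-free, and its statistics are $u_c$ and $z_c$.

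Independent cyclic rotations of the clusters form a $p$-group. The oracle's answer is therefore congruent modulo $p$ to the number of invariant graphs with these statistics. Blow-ups are invariant, so it remains to show that every such invariant graph $g$ is a blow-up with the target profile. In $g$, each cluster induces a regular graph, and two clusters are joined completely or not at all.

**Removing the hubs.** Let $g_k$ be induced on $U_1\cup\dots\cup U_c\cup H_1\cup\dots\cup H_k$. We descend from $k=c$, assuming that $u(g_k)=u_k$ and $\Phi(g_k)=z_k$.

Put $W=W_k$ and $R=mw_{c+k-1}$. Then $g_{k-1}$ has at most $R$ nodes, $N_k\le R$, and $W>CR^3$. The numbers $u(g_{k-1}),u_{k-1},\nu_k$ are $O(R^2)$, and the numbers $\Phi(g_{k-1}),z_{k-1}$ are $O(R^3)$.

Let $X$ be the common neighborhood of the nodes of $H_k$ in $g_{k-1}$, and let $\delta$ be their degree within $H_k$. We have

$$u(g_k)=u(g_{k-1})+W(|X|+\delta/2).$$

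Comparison with $u_k$ forces $|X|+\delta/2=N_k$ and $u(g_{k-1})=u_{k-1}$. In particular, $\delta\le2R$.

Write $\operatorname{vol}(X)$ for the sum of the degrees of $X$ in $g_{k-1}$. Then

$$Q(g_k)=Q(g_{k-1})+W^2|X|+W(|X|+\delta)^2+2W\operatorname{vol}(X),$$

$$\Delta(g_k)=\Delta(g_{k-1})+W\,u(g[X])+W\delta|X|/2+\Delta(g[H_k]),$$

where $\Delta(g[H_k])\le W\delta^2$. Comparison with $z_k$ gives $\alpha W^2(|X|-N_k)=O(WR^2)$. Hence $|X|=N_k$ and $\delta=0$. Since $X$ is a union of clusters, uniqueness of base-$p$ expansions gives $X=U_k$.

What remains of the comparison says that $z_{k-1}-\Phi(g_{k-1})=O(R^3)$ is a multiple of $W$. So $\Phi(g_{k-1})=z_{k-1}$, which continues the induction, and the coefficient of $W$ vanishes:

$$2\alpha\left(\operatorname{vol}(U_k)-\nu_k\right)+\beta\,u(g[U_k])=0. \tag{9}$$

At the end we know that each $H_k$ is independent and is joined exactly to $U_k$. The volume in (9) may therefore be measured in $g_0$.

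**Reading the profile.** For $j\ne k$, let $E'_{kj}\le m^2$ count the joined pairs of clusters between $U_k$ and $U_j$. Equation (9) becomes

$$2\alpha\sum_{j\ne k}(E'_{kj}-E_{kj})w_kw_j+(4\alpha+\beta)\,u(g[U_k])=0.$$

Suppose that $E'_{kj}\ne E_{kj}$ for some $j>k$, and take the largest such $j$. Its term has absolute value at least $w_kw_j$, while all other terms total $O(m^2w_kw_{j-1})$. This is impossible. By symmetry, $E'_{kj}=E_{kj}$ for all $j\ne k$.

The equality $u(g_0)=u_0$ now leaves no edges inside any $U_k$. Thus $g$ is the blow-up of a $\Gamma$-graph, and $\Delta(g_0)=0$. Let $Q'_{i;jk}$ be the quadratic part of that graph's profile. From $\Phi(g_0)=z_0$ we get

$$\sum_{i,j,k}Q'_{i;jk}w_iw_jw_k=\sum_{i,j,k}Q_{i;jk}w_iw_jw_k.$$

The exponent $4^i+4^j+4^k$ determines the multiset $\{i,j,k\}$. Since $\Gamma$ has no loops or triangles, at most one member of this multiset is adjacent to the other two. Each possible nonzero base-$p$ digit is therefore a single number $Q_{i;jj}$ or $2Q_{i;jk}$, and is less than $p$. Hence $Q'=Q$. □

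### A.4 Proof of Lemma 4

*Proof.* Rescaling $\xi$ by a nonzero rational preserves its level sets. So assume that the nonzero non-edge coefficients are positive integers $c_i$, and that the edge coefficient is an integer $-\mu$, with $\mu=0$ if $K_2$ is absent. Sums over $i$ refer to these non-edge features.

Let $v_i$ be the order of $L_i$, and put

$$v=\max_i v_i,\qquad c=\sum_ic_i,\qquad b=\sum_ic_i\,u(L_i)\ge2c.$$

Write $(n)_j$ for the falling factorial and $\operatorname{inj}(L,F)$ for the number of injective homomorphisms. Set $\pi_j=(n-j)_{v-j}$ and $\Theta=(n)_v\,\xi^T\phi$. Implied constants depend only on the features and on $\xi$.

**Two expansions.** For an order-$n$ graph $F$ with complement $\bar F$, direct counting and inclusion–exclusion give

$$\Theta(F)=-2\mu\,u(F)\pi_2+\sum_{j=3}^vA_j(F)\pi_j, \tag{10}$$

$$\Theta(\bar F)=\Theta(K_n)-2(b-\mu)\,u(F)\pi_2+\sum_{j=3}^vB_j(F)\pi_j. \tag{11}$$

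Here

$$A_j(F)=\sum_{i:\,v_i=j}c_i\operatorname{inj}(L_i,F),\qquad B_j(F)=\sum_ic_i\sum_{L'}(-1)^{u(L')}\operatorname{inj}(L',F),$$

where $L'$ ranges over the $j$-node subgraphs of $L_i$ without isolated nodes.

We use two facts about these expansions. First, if $F$ has $O(k)$ edges, where $k\ge1$, the coefficients of the $\pi_j$ are integers of size $O(k^v)$. Since $\pi_j=(n-j)\pi_{j+1}$, such coefficients are determined by the sum once $n\ge Ck^v$, for a suitable constant $C$. We then call $n$ *large for $k$*.

Second, isolated nodes do not affect $A_j$ or $B_j$. The number of order-$n$ graphs with $k$ edges and prescribed values of these statistics therefore has the form $\sum_{m\le2k}\binom nmN_m$. Its values at any $2k+1$ orders determine it at all orders, by interpolation.

**Finding a triad statistic.** We have

$$B_3(F)=\big(Q(F)-2u(F)\big)\sum_ic_i\,t(L_i,P_3)-6\Delta(F)\sum_ic_i\,t(L_i,K_3).$$

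The coefficient of $Q$ is positive unless every $L_i$ is a matching. In that case,

$$B_4(F)=4\big(u(F)^2+u(F)-Q(F)\big)\sum_ic_i\binom{u(L_i)}2.$$

Either way, some $B_j$ equals $\alpha Q+\beta\Delta$ plus a function of $u$, with $\alpha\ne0$. It therefore suffices, for each $k\ge1$, to count the graphs with $k$ edges and prescribed $(B_3,\dots,B_v)$ at $2k+1$ polynomially bounded orders.

**Levels near the maximum.** Let $g$ have order $n\ge6$ and edge density $\epsilon$. Fix two edges of $L_i$ and map $L_i$ into the node set by a uniformly random injection. Let $\eta$ be the probability that exactly one of the two lands on an edge of $g$. By symmetry, $\epsilon-\phi_i(g)\ge\eta/2$.

Now draw two independent uniform node pairs. Then draw a third pair uniformly among those that meet each of the first two in as many nodes as the two fixed edges share. The third pair, together with either of the first two, is distributed like the images of the fixed edges. If $g$ contains exactly one of the first two pairs, then the third differs in this respect from one of them. Thus $2\epsilon(1-\epsilon)\le2\eta$, and

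$$\xi^T\phi(g)\le(c-\mu)\epsilon-\frac c2\,\epsilon(1-\epsilon). \tag{12}$$

*Case $\mu<c$.* Take $n$ large for $k$, and query the level given by (11) with $u(F)=k$ and the prescribed $B_j=O(k^v)$. The corresponding value of $\xi^T\phi$ is $c-\mu-O(k/n^2)$. By (12), every graph on this level misses only $O(k)$ edges. Since $b\ne\mu$, uniqueness of the coefficients shows that the complements of these graphs are exactly the required graphs.

*Case $\mu>c$.* By (12), a level within $O(u/n^2)$ of zero contains only graphs with $O(u)$ edges. Using (10), we can count the graphs with any given number $u\ge1$ of edges and prescribed $(A_j)$ at orders large for $u$. Interpolation gives these counts at every order.

Since $n$, $u$ and $(A_j)$ determine $\Theta$, we can now count graphs by $(n,u,\Theta)$. Take $n$ large for $k$ and $u=\binom n2-k$. Equation (11) then gives the required counts.

*Case $\mu=c$.* Now $\Theta(K_n)=0$. By (12), a level used in the preceding case contains only graphs with $O(u)$ edges and complements of such graphs.

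If $b=2c$, every $L_i$ has exactly two edges. Then $\epsilon-\phi_i=\eta/2$, so $\Theta$ is invariant under complementation. We halve the oracle's answer and proceed as before.

If $b>2c$, write $(b-c)/c=q/q'$ in lowest terms, so that $q\ge2$. Comparing the coefficients of $\pi_2$ in (10) and (11), a graph missing $u'$ edges can lie on the queried level only if $cu=(b-c)u'$. This requires $q\mid u$. The preceding case therefore works whenever $q\nmid u$.

Finally, $\binom n2$ is congruent to $0$ or $1$ modulo $q$ when $n$ is congruent to $0$ or $2$ modulo $2q$, respectively. One of these two progressions supplies $2k+1$ orders, large for $k$, with $q\nmid\binom n2-k$. □

### A.5 Proof of Lemma 5

We use two published results. The *length* of a polynomial is the sum of the absolute values of its coefficients.

**Theorem 3.** [Nesterenko and Waldschmidt, 1996, Theorem 4] *If $R\in\mathbb Z[x]$ is nonzero, with degree at most $D$ and length at most $\Lambda$, where $\Lambda\ge3$, then*

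$$|R(e)|\ge\exp\left(-1.3\cdot10^5\,D^2(\ln\Lambda+D)\right).$$

**Theorem 4.** [Lenstra *et al.*, 1982] *Given a basis of an integer lattice of rank $k$, one can find in polynomial time a nonzero lattice vector at most $2^{(k-1)/2}$ times as long as a shortest one.*

*Proof of Lemma 5.* Let $v$ be the largest order of a feature, and put $q=d\,(n)_v$ and $\omega=e^{1/q}$. The numbers $q\,\theta^T\phi(g)$ are integers, with absolute value at most a known integer $D_0=O(qn^2)$. Hence $\omega^{D_0}Z=P(\omega)$, where $P$ has degree at most $D=2D_0$. The coefficients of $P$ are the level counts and lie in $[0,2^{n^2}]$. Since $|\ln Z|=O(n^2)$, polynomially many bits of $\ln Z$ give $P(\omega)$ to any required polynomial precision.

Let $R$ be as in Theorem 3. Then $\prod_{\zeta^q=1}R(\zeta x)=R_1(x^q)$ for a nonzero integer polynomial $R_1$ of degree at most $D$ and length at most $\Lambda^q$. At $x=\omega$, each factor has modulus at most $\Lambda e^D$. Applying Theorem 3 to $R_1$ gives

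$$|R(\omega)|\ge\exp\left(-\mathrm{poly}(D,q,\ln\Lambda)\right). \tag{13}$$

For a large integer $C$, compute integers $y_0,\dots,y_D,y_{D+1}$ within $1$ of $C,C\omega,\dots,C\omega^D,-CP(\omega)$, respectively. Consider the lattice with basis $(\mathbf e_j,y_j)$ for $0\le j\le D+1$, where the $\mathbf e_j$ are unit vectors.

The coefficients of $P$, followed by $1$, specify a lattice vector of norm at most $2(D+2)2^{n^2}$. Theorem 4 therefore returns a nonzero vector of norm at most $\Lambda_0=2^{D+2}(D+2)2^{n^2}$. Read its first $D+1$ coordinates as a polynomial $R$ and its next coordinate as an integer $a$. Then

$$|R(\omega)-aP(\omega)|\le(D+3)\Lambda_0/C.$$

The length of $R-aP$ is at most $(D+1)(1+2^{n^2})\Lambda_0$, independently of $C$. If $\ln C$ is a sufficiently large polynomial in $n$ and $d$, then (13) forces $R=aP$. The lattice vector is nonzero, so $a\ne0$ and $P=R/a$. □

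## References

[arXiv:2612.34544] A complexity dichotomy for counting matrices with prescribed margins. Preprint, 2026.

[Bannister *et al.*, 2014] M. J. Bannister, W. E. Devanny, and D. Eppstein. ERGMs are hard. arXiv:1412.1787, 2014.

[Beame *et al.*, 2015] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *Proceedings of PODS*, 2015.

[Böker *et al.*, 2023] J. Böker, L. Härtel, N. Runde, T. Seppelt, and C. Standke. The complexity of homomorphism reconstructibility. arXiv:2310.09009, 2023.

[Book, 1974] R. V. Book. Tally languages and complexity classes. *Information and Control*, 26:186–193, 1974.

[Chatterjee and Diaconis, 2013] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Annals of Statistics*, 41:2428–2461, 2013.

[Cook, 1971] S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of STOC*, 1971.

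[Döring *et al.*, 2024] S. Döring, D. Marx, and P. Wellnitz. Counting small induced subgraphs with edge-monotone properties. In *Proceedings of STOC*, 2024.

[Faben and Jerrum, 2015] J. Faben and M. Jerrum. The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing*, 11:35–57, 2015.

[Frank and Strauss, 1986] O. Frank and D. Strauss. Markov graphs. *Journal of the American Statistical Association*, 81:832–842, 1986.

[Gervens *et al.*, 2026] T. Gervens, M. Grohe, L. Härtel, and P. da Silva Fonseca. The complexity of homomorphism reconstruction revisited. arXiv:2602.12780, 2026.

[Kannan *et al.*, 1988] R. Kannan, A. K. Lenstra, and L. Lovász. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Mathematics of Computation*, 50:235–250, 1988.

[Kendall and Babington Smith, 1940] M. G. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 31:324–345, 1940.

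[Lenstra *et al.*, 1982] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[Nesterenko and Waldschmidt, 1996] Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2:23–42, 1996. arXiv:math/0002047.

[Pak, 2018] I. Pak. Complexity problems in enumerative combinatorics. arXiv:1803.06636, 2018.

[Park and Newman, 2004] J. Park and M. E. J. Newman. Solution of the two-star model of a network. *Physical Review E*, 70:066146, 2004.

[Pu *et al.*, 2015] W. Pu, J. Choi, Y. Hwang, and E. Amir. A deterministic partition function approximation for exponential random graph models. In *Proceedings of IJCAI*, 2015.

[Sagan, 1985] B. E. Sagan. Congruences via abelian groups. *Journal of Number Theory*, 20:210–237, 1985.

[Valiant, 1979] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8:410–421, 1979.

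[van Emde Boas, 1997] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.
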